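# Exact Optimality of Myopic Access at Every False Alarm Rate When Stationary, Positively Correlated Channels Are Plentiful

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user senses $k$ of $N$ Gilbert–Elliott channels in each slot through an imperfect detector. For identical, positively correlated channels, the myopic policy is known to be optimal if the detector is very accurate or the channel memory is short. We show that a large enough ratio $N/k$ can replace both conditions. With ACK/NAK feedback and a stationary start, the myopic policy is exactly optimal for every false alarm probability, horizon and discount factor as soon as $N>(L+1)k$, where $L$ is an explicit function of the two transition probabilities alone. The same holds, with a sensor-dependent $L$, for every sensor satisfying a non-return condition, including Gaussian sensors and almost every binary detector. Under the same conditions the policy maximizes long-run throughput from every initial belief. For heterogeneous channels with a stationary start, suppose that one type has the strictly largest Whittle index at its stationary belief, is positively correlated, satisfies the non-return condition and is plentiful. We prove that myopic sensing within this type is then exactly optimal for the discounted problem, whatever the other channels are.**

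***Index Terms*—Restless bandit; myopic policy; Whittle index; imperfect observation; exact optimality**

## I. Introduction

### A. Background

A radio that can examine only a few channels at a time must choose them using outdated and erroneous observations. Wang, Chen, Yu and Win [1] approach this problem through the Whittle index [2], and note that their index policy becomes the myopic policy when the channels are identical. An index supplies a policy, but does not show that the policy is optimal. This paper asks when such a simple policy is exactly optimal although the detector is poor.

### B. Related Works

Restless bandits are PSPACE-hard in general [3]. For identical, positively correlated channels and perfect sensing, the myopic policy is optimal, whether one channel is sensed [4] or several [5].

With false alarm probability $\epsilon$, optimality was proved for two channels in [6], [7], and for general $N$ and $k$ in [8], under the condition

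$$\epsilon<\frac{p_{01}(1-p_{11})}{p_{11}(1-p_{01})}.\tag{1}$$

This condition turns the myopic policy into a round robin. The same bound is assumed in the indexability theorem of [1]. It is severe for bursty channels: for $(p_{01},p_{11})=(0.1,0.9)$ it requires $\epsilon<1/81$. The authors of [6] observe that optimality may be lost without it. The result of [9] allows every $\epsilon$ but needs $p_{11}-p_{01}\le 1/2$. General observation matrices are treated in [10] under ordering and separation assumptions.

Single-channel threshold and indexability results, under restrictions on the parameters or the discount factor, appear in [11], [12]. Asymptotic optimality of index policies is studied in [13], [14] by comparison with Whittle's relaxation. For arms that are frozen when not played, an infinite supply of identical arms makes the Gittins rule optimal with multiple plays [15]. Our arms are restless and finite in number, so they must be reused.

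### C. Our Work and Contributions

We prove exact optimality at every false alarm rate and every positive correlation, provided that a small enough fraction of the channels is sensed (Table I). That fraction does not depend on $k$, so the result includes systems in which $k$ grows in proportion to $N$. We then treat general sensors and heterogeneous channels.

**TABLE I. Exact optimality for identical channels with $p_{11}>p_{01}$**

| Sensor | Memory $p_{11}-p_{01}$ | System | Source |
|---|---|---|---|
| perfect | any | any $N,k$ | [4], [5] |
| ACK/NAK under (1) | any | any $N,k$ | [6]–[8] |
| ACK/NAK, any $\epsilon$ | at most $1/2$ | any $N,k$ | [9] |
| ACK/NAK, any $\epsilon$ | any | $N/k$ above an explicit bound, stationary start | Theorem 1 |
| any regular sensor | any | $N/k$ large, stationary start | Theorem 2 |

The difficulty is that Whittle's relaxation is not tight for finite $N$. Long-unused channels have almost equal beliefs, so the choices to be compared can differ by arbitrarily little, and a small additive error bound cannot decide between them.

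We therefore estimate slopes. Comparing the marginal values of a sensed and an unsensed channel is an idea used in [9], [10]. We add two ingredients. The first is a pair of single-channel functions whose slopes enclose those of the $N$-channel myopic value. The second is an upper bound on the optimal value that also covers the states which only non-myopic policies reach.

## II. System Model

There are $N$ independent channels. Each is a Markov chain on $\{0\text{ (bad)},1\text{ (good)}\}$ with transition probabilities $p_{01},p_{11}\in(0,1)$. We omit the channel index when a single channel is discussed, and write

$$\rho=p_{11}-p_{01},\qquad \lambda=1-\rho,\qquad \omega_0=\frac{p_{01}}{\lambda},\qquad \mathcal T(u)=\omega_0+\rho(u-\omega_0).$$

Thus $\omega_0$ is the stationary probability of the good state and the fixed point of $\mathcal T$.

In each slot the user senses exactly $k$ channels. A sensed channel yields expected reward $r>0$ if it is good and $0$ if it is bad. In state $s$ it also produces a signal with density $f_s$ with respect to a measure $\mu$. Signals are conditionally independent given the states, and they are the user's only observations. We call $(f_0,f_1)$ the *sensor*.

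The *belief* $\omega_i$ is the conditional probability that channel $i$ is good. Put

$$f_u=uf_1+(1-u)f_0,\qquad \varphi_y(u)=\frac{uf_1(y)}{f_u(y)}.$$

An unsensed belief $u$ becomes $\mathcal T(u)$. A sensed belief $u$ becomes $\mathcal T(\varphi_Y(u))$, where $Y$ has density $f_u$.

The model of [1], [6]–[8] is the *ACK/NAK sensor*. Let $\epsilon\in[0,1)$ and $q=1-\epsilon$. A good channel returns an ACK with probability $q$, a bad channel never does, and $r=q$. The belief becomes $p_{11}$ after an ACK and

$$\Gamma(u)=\mathcal T\Big(\frac{\epsilon u}{1-qu}\Big)$$

after a NAK.

## III. Problem Formulation

A policy selects the sensed set $B(t)$ from the observed history. The objective is

$$\max\ \mathbb E\sum_{t=0}^{n-1}\beta^t\sum_{i\in B(t)}r_i\,\omega_i(t)\qquad\text{subject to }|B(t)|=k.\tag{2}$$

Here either $n$ is finite and $\beta\in(0,1]$, or $n=\infty$ and $\beta\in(0,1)$. The *long-run throughput* of a policy is the lower limit of its expected reward per slot.

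The *stationary start* is the initial condition in which every channel has its stationary belief. The *myopic policy* senses $k$ channels with the largest beliefs. For identical channels its value is symmetric in the beliefs and does not depend on how ties are broken.

## IV. Technical Preliminary: Regular Sensors and the Index at the Fixed Point

A signal $y$ is *inconclusive* if $f_0(y)f_1(y)>0$.

**Definition 1 (Regular sensor).** Consider a channel that starts from belief $u\in(0,1)$ and is sensed in every slot. Call $u$ *clean* if, for every $t\ge1$, the following event has probability zero: the first $t$ signals are all inconclusive and bring the belief exactly to $\omega_0$. The sensor is *regular* for the channel if $\omega_0$ is clean.

For $\rho>0$, the following sensors are regular.

1. Every ACK/NAK sensor. An ACK is conclusive, and a run of NAKs keeps the belief strictly below $\omega_0$.
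2. Every sensor whose likelihood ratio has no atom in $(0,\infty)$, such as Gaussian signals with distinct means. Given the past, at most one value of the ratio leads to $\omega_0$.
3. The binary detector with error probabilities $(\epsilon,\delta)$, for almost every $(\epsilon,\delta)$. For each signal string the final belief is a rational function of $(\epsilon,\delta)$. It tends to $p_{01}$ or $p_{11}$ as $(\epsilon,\delta)\to(0,0)$, so it is not identically $\omega_0$.

For $\beta<1$, let $Z_\nu(u)$ be the optimal discounted profit from one channel with initial belief $u$, when sensing is optional and costs $\nu$ per slot. This is Whittle's subsidy problem with the constant $\nu/(1-\beta)$ removed. Since $\mathcal T(\omega_0)=\omega_0$, the passive action is optimal at $\omega_0$ exactly when $Z_\nu(\omega_0)=0$. As $Z_\nu$ is nonnegative, continuous and nonincreasing in $\nu$, the next definition needs no indexability assumption.

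**Definition 2 (Stationary index).** The Whittle index at the stationary belief is
$$W_\beta=\min\{\nu:Z_\nu(\omega_0)=0\}.$$

## V. Summary of Main Results

**Theorem 1.** *Let the channels be identical, with $p_{11}>p_{01}$ and an ACK/NAK sensor. Suppose that an integer $L$ satisfies*

$$(p_{11}-p_{01})^L\le\tfrac12(1-p_{11})(1-p_{11}+p_{01})^3\qquad\text{and}\qquad N>(L+1)k.\tag{3}$$

*Then, from the stationary start, the myopic policy is optimal in (2) for every $\epsilon\in[0,1)$, every horizon and every discount factor.*

**Theorem 2.** *Let the channels be identical, with $p_{11}>p_{01}$ and a regular sensor. There is an integer $L$, depending only on $p_{01}$, $p_{11}$ and the sensor, with the following property. If $N>(L+1)k$, then from the stationary start the myopic policy is optimal in (2) for every horizon and every discount factor.*

**Corollary 1.** *Under the hypotheses of either theorem, and from any initial belief vector, the myopic policy loses at most $(r/\lambda)\sum_i|\omega_i(0)-\omega_0|$ in (2), whatever the horizon. In particular it maximizes long-run throughput.*

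For heterogeneous channels, a *type* consists of the transition probabilities, the sensor and the reward $r$.

**Theorem 3.** *Fix a type with $p_{11}>p_{01}$ and a regular sensor, and fix $\Delta>0$. There is an integer $L$, depending only on this type and $\Delta$, with the following property. Let $\beta<1$, and let $W_\beta$ be the stationary index of this type. Suppose that*

1. *more than $(L+1)k$ channels have this type, and*
2. *every other channel has stationary index at most $W_\beta-\Delta$.*

*Then, from the stationary start, myopic sensing within this type is optimal for the infinite-horizon discounted problem. If condition 2 holds for all $\beta$ near $1$, this policy also maximizes long-run throughput from that start.*

The other channels in Theorem 3 may be arbitrarily many, may have any sensors, and may be negatively correlated. For ACK/NAK feedback the index that selects the type is explicit at every $\epsilon$.

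**Proposition 1.** *Let $p_{11}>p_{01}$ and let the sensor be ACK/NAK. Put $\xi_j=\Gamma^j(p_{11})$ and $P_j=\prod_{i<j}(1-q\xi_i)$. Then*

$$W_\beta=\frac{q\,\omega_0}{1-q\sum_{j\ge0}\beta^{j+1}P_j\,(\xi_j-\omega_0)^+}.\tag{4}$$

If $\Gamma(p_{11})\le\omega_0$, only the term $j=0$ remains, and (4) agrees with the last line of [1, Eq. (21)] at $\omega_0$.

In the proofs we assume $0<\rho<1$ and rescale rewards so that $r=1$.

## VI. Single-Channel Envelopes at the Fixed Point

### A. Construction

All functions in this section are continuous on $[0,1]$. Write $g\preceq h$ if $h-g$ is nondecreasing. Primes denote right derivatives. Let $\mathrm{id}(u)=u$ and $\chi(u)=(u-\omega_0)^+$, and define two linear operators:

$$\mathcal Kg(u)=\int g\big(\mathcal T(\varphi_y(u))\big)f_u(y)\,d\mu(y),\qquad \mathcal Pg(u)=\mathcal Kg(\max\{u,\omega_0\})-\mathcal Kg(\omega_0).$$

The first sentence of the next lemma is standard for Bayesian filters.

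**Lemma 1.** *The operator $\mathcal K$ preserves convexity and the order $\preceq$, and $\mathcal K\,\mathrm{id}=\mathcal T$. Consequently, if $0\preceq g\preceq c\cdot\mathrm{id}$, then*
$$0\preceq\mathcal Pg\preceq c\rho\cdot\mathrm{id},\qquad 0\le\mathcal Pg\le g(1)-g(0),$$
*and $\mathcal Pg$ is convex if $g$ is.*

*Proof.* Both $f_u(y)$ and $f_u(y)\mathcal T(\varphi_y(u))$ are affine in $u$. For convex $g$, the integrand is therefore a perspective of $g$ composed with an affine map, and is convex. Integrating $f_u\varphi_y(u)=uf_1$ gives $\mathcal K\,\mathrm{id}=\mathcal T$.

Let $g$ be nondecreasing and $0<u<v<1$. Since $\varphi_y$ is nondecreasing and $\int(f_1-f_0)\,d\mu=0$,

$$\mathcal Kg(v)-\mathcal Kg(u)\ge(v-u)\int\big[g(\mathcal T(\varphi_y(u)))-g(\mathcal T(u))\big](f_1-f_0)\,d\mu .$$

The integrand is nonnegative, because $\varphi_y(u)-u$ has the sign of $f_1(y)-f_0(y)$. Continuity covers the endpoints, and linearity shows that $\mathcal K$ preserves $\preceq$. The claims about $\mathcal P$ follow. □

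Fix $\eta>0$, and for $u<\omega_0$ put

$$w(u)=\min\Big\{1,\frac{\eta}{\omega_0-u}\Big\},\qquad \zeta=\frac1\lambda\int_0^{\omega_0}w(v)\,dv .$$

Note that $\zeta\to0$ as $\eta\to0$. Starting from $U_0=H_0=0$ and $s_0=0$, define

$$\hat U_n=\mathrm{id}+\beta\mathcal KU_{n-1},\qquad \hat H_n=\mathrm{id}+\beta\mathcal KH_{n-1},\qquad s_n=\hat H_n'(\omega_0),$$

$$U_n(u)=\begin{cases}\hat U_n(u)-\hat U_n(\omega_0),&u\ge\omega_0,\\ 0,&u<\omega_0,\end{cases}\qquad H_n(u)=\begin{cases}\hat H_n(u)-\hat H_n(\omega_0),&u\ge\omega_0,\\ -s_n\int_u^{\omega_0}w,&u<\omega_0.\end{cases}$$

The lower envelope $U_n$ describes a channel that is discarded once its belief falls below $\omega_0$. The upper envelope $H_n$ allows the channel to be used again after it recovers to within $\eta$ of $\omega_0$. Write $H_n^+=\max\{H_n,0\}$ and $H_n^-=\min\{H_n,0\}$.

**Lemma 2.** *For $n\ge1$, the functions $U_n,H_n,\hat U_n,\hat H_n$ are convex, with slopes in $[0,1/\lambda]$. The slopes of $\hat U_n$ and $\hat H_n$ are at least $1$. Moreover $H_{n-1}\preceq H_n$, $s_{n-1}\le s_n$ and $H_n^-\ge-\zeta$. For $u<\omega_0$,*

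$$(\beta H_{n-1}\circ\mathcal T)'(u)\le s_n\min\Big\{\rho,\frac{\eta}{\omega_0-u}\Big\}\le H_n'(u).\tag{5}$$

*Proof.* Use induction, Lemma 1 and the identity $1+\rho/\lambda=1/\lambda$. The function $H_n$ is convex because its slope $s_nw$ increases to $s_n$ at $\omega_0$. The relation $H_{n-1}\preceq H_n$ gives $\hat H_n\preceq\hat H_{n+1}$, hence $s_n\le s_{n+1}$ and $H_n\preceq H_{n+1}$. Finally, $\rho\,w(\mathcal T(u))=\min\{\rho,\eta/(\omega_0-u)\}$, which gives (5). □

The definitions can be rewritten as $U_n=\chi+\beta\mathcal PU_{n-1}$ and $H_n^+=\chi+\beta\mathcal PH_{n-1}$. Hence the gap $E_n=H_n^+-U_n$ satisfies

$$E_0=0,\qquad E_n=\beta\mathcal PE_{n-1}+\beta\mathcal PH_{n-1}^- .\tag{6}$$

In particular $E_n$ is nondecreasing and vanishes on $[0,\omega_0]$.

We need the envelopes to differ by less than the factor $\rho$ that a channel loses by waiting one slot.

**Definition 3.** The number $\eta$ is *admissible* if, for all $n\ge1$ and $\beta\in(0,1]$,

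- **(A1)** $\rho H_n^+\le U_n$, or equivalently $E_n\le\lambda H_n^+$;
- **(A2)** $\beta H_{n-1}\circ\mathcal T\preceq\hat U_n$ on $[0,\omega_0]$.

### B. ACK/NAK Sensors

**Lemma 3.** *For an ACK/NAK sensor let $D=\omega_0-\Gamma(\omega_0)>0$. Every $\eta\in(0,\lambda^3D/2]$ is admissible.*

*Proof.* Put $x=\eta/D$ and $\psi=x(1+\ln(1/x))$. The maximum of $x^{1/3}(1+\ln(1/x))$ on $(0,1]$ is $3e^{-2/3}<2^{2/3}$. Therefore
$$\psi\le(2x)^{2/3}\le\lambda^2.$$
Integrating $w$ gives $-H_{n-1}(\Gamma(\omega_0))=s_{n-1}D\psi$.

We bound the two terms of (6), using
$$\mathcal Kg(u)=qu\,g(p_{11})+(1-qu)\,g(\Gamma(u)).$$

*First term.* If $g$ vanishes on $[0,\omega_0]$, then for $u\ge\omega_0$,
$$\mathcal Pg(u)=q(u-\omega_0)\,g(p_{11})+(1-qu)\,g(\Gamma(u)).$$
Both coefficients are nonnegative. Thus $0\le g\le c\chi$ implies $\mathcal Pg\le c\,\mathcal P\chi\le c\rho\chi$.

*Second term.* The function
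$$(1-qu)(\omega_0-\Gamma(u))=\rho\,[\omega_0-(\epsilon+q\omega_0)u]$$
vanishes at $u^*=\omega_0/(\epsilon+q\omega_0)\in(\omega_0,1]$. Evaluating it at $\omega_0$ shows that $(1-q\omega_0)D\le\rho(u^*-\omega_0)$.

On $[\omega_0,u^*]$,
$$\mathcal PH_{n-1}^-(u)=(1-qu)H_{n-1}(\Gamma(u))+(1-q\omega_0)s_{n-1}D\psi .$$
This is convex, by the perspective argument of Lemma 1. It equals $0$ at $\omega_0$ and $(1-q\omega_0)s_{n-1}D\psi$ at $u^*$. Beyond $u^*$, the function $\mathcal PH_{n-1}^-$ is constant. Bounding by the chord gives
$$\mathcal PH_{n-1}^-\le\rho s_{n-1}\psi\,\chi .$$

Since $\rho(1+\lambda)\le1$ and $s_{n-1}\le s_n$, induction in (6) yields $E_n\le(s_n\psi/\lambda)\chi$. By convexity $s_n\chi\le H_n^+$, so $E_n\le\lambda H_n^+$. This is (A1).

On $[0,u^*]$ we have $\hat U_n(u)=u\,(1+\beta qU_{n-1}(p_{11}))$. The slope of $\hat U_n$ on $[0,\omega_0]$ is therefore $U_n'(\omega_0)$, which is at least $\rho s_n$ by (A1). Now (5) gives (A2). □

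### C. Regular Sensors

**Lemma 4.** *For a regular sensor, every sufficiently small $\eta>0$ is admissible.*

*Proof.* **Step 1: there is no kink at $\omega_0$.** Let $g$ be convex and Lipschitz, and let $u\in(0,1)$. For conclusive $y$, the integrand of $\mathcal Kg$ is affine in $u$. For inconclusive $y$, it is differentiable at $u$ whenever $g$ is differentiable at $\mathcal T(\varphi_y(u))$. Its slopes are bounded by a constant times $f_0+f_1$.

If $u$ is clean, then for almost every inconclusive $y$ the point $\mathcal T(\varphi_y(u))$ is clean and different from $\omega_0$. By dominated convergence, if $g$ is differentiable at all clean points other than $\omega_0$, then $\mathcal Kg$ is differentiable at all clean points. In that case $\mathcal Pg$ has the property assumed of $g$. Starting from $g=\chi$, we conclude that every function $\mathcal K\mathcal P^t\chi$ is differentiable at $\omega_0$.

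These functions are convex, with slopes in $[0,\rho^{t+1}]$, and
$$\hat U_n=\mathrm{id}+\sum_{t=0}^{n-2}\beta^{t+1}\mathcal K\mathcal P^t\chi .$$
Dominated convergence for the series gives a number $c$, with $0<c<\min\{\omega_0,1-\omega_0\}$, such that

$$\hat U_n'(\omega_0+c)-\hat U_n'(\omega_0-c)\le\lambda/2\qquad\text{for all }n\text{ and }\beta.\tag{7}$$

This $c$ does not depend on $\eta$.

**Step 2: the gap is small.** By (6) and Lemma 1,
$$E_n=\sum_{j=1}^{n}\beta^j\mathcal P^jH_{n-j}^-\le\sum_{j\ge1}\min\{\zeta,\rho^j/\lambda\}.$$
The right side tends to $0$ with $\eta$. Take $\eta\le\lambda c$ so small that it is at most $\lambda c/2$.

**Step 3: the two conditions.** Put $\sigma=\hat U_n'(\omega_0-c)\ge1$. For $u\ge\omega_0+c$ we have $H_n(u)\ge c$, so $E_n(u)\le\lambda H_n(u)$. For $\omega_0<u\le\omega_0+c$, convexity and (7) give

$$s_n\le\frac{H_n(u)}{u-\omega_0}\le\frac{U_n(\omega_0+c)}{c}+\frac\lambda2\le\sigma+\lambda\le\frac\sigma\rho .$$

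Since $U_n(u)\ge\sigma(u-\omega_0)$, condition (A1) follows.

By (5), the slope of $\beta H_{n-1}\circ\mathcal T$ is at most $\rho s_n\le\sigma$ on $[\omega_0-c,\omega_0)$, and at most $\eta/(\lambda c)\le1$ on $[0,\omega_0-c)$. On both intervals it is at most the slope of $\hat U_n$. This is (A2). □

## VII. The Myopic Value Function and Its Majorant

In this section the $N$ channels are identical, and $V_n$ is the value of the myopic policy over $n$ slots.

Fix $d>0$ such that sensing never moves a belief from $[\omega_0-d,1]$ to a point below $\omega_0-d$. The choice $d=\omega_0$ always works. Assume throughout that

$$\eta=d\rho^L,\qquad N>(L+1)k .$$

### A. Reachable States

Call a vector of beliefs *stocked* if, for each $j=0,\dots,L$, at most $kj$ of its entries are below $\omega_0-d\rho^j$. Call it *tidy* if at most $k$ of its entries exceed $\omega_0$. The stationary start is stocked and tidy. We use three facts.

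1. A stocked vector remains stocked if entries are deleted, or if entries above $\omega_0$ are lowered to $\omega_0$.
2. It remains stocked after any slot in which at most $k$ entries are sensed. No entry falls below $\omega_0-d$. For $j\ge1$, an entry that ends below $\omega_0-d\rho^j$ either was sensed or started below $\omega_0-d\rho^{j-1}$.
3. A stocked vector of length at least $N-1$ has at least $k$ entries in $[\omega_0-\eta,1]$.

Thus every policy keeps the state stocked. A non-myopic policy need not keep it tidy.

### B. Slopes of the Myopic Value

**Lemma 5.** *Let $\mathbf z$ be a stocked vector of length $N-1$. On the interval of those $u\in[0,1]$ for which $(u,\mathbf z)$ is tidy,*
$$U_n\preceq V_n(\cdot,\mathbf z)\preceq H_n .$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. We may assume that at most $k$ entries of $\mathbf z$ exceed $\omega_0$. Let $\theta$ be the $k$th largest entry of $\mathbf z$, so that $\theta\ge\omega_0-\eta$.

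For $u\le\theta$, the myopic policy senses the $k$ largest entries of $\mathbf z$. Hence

$$V_n(u,\mathbf z)=\text{const}+\beta\,\mathbb E\,V_{n-1}(\mathcal T(u),\mathbf z'),\tag{8}$$

where the law of the updated vector $\mathbf z'$ does not depend on $u$. This vector is stocked and has at most $k$ entries above $\omega_0$. If also $u\le\omega_0$, then $(\mathcal T(u),\mathbf z')$ is tidy. The induction hypothesis and (5) give
$$0\preceq V_n(\cdot,\mathbf z)\preceq\beta H_{n-1}\circ\mathcal T\preceq H_n\qquad\text{on }[0,\min\{\theta,\omega_0\}].$$
If $\theta>\omega_0$, this is the whole interval in question.

Suppose that $\theta\le\omega_0$. For $u\ge\theta$, the policy senses $u$ and the $k-1$ largest entries of $\mathbf z$. By independence of the channels,

$$V_n(u,\mathbf z)=\text{const}+u+\beta\,\mathbb E\,\mathcal K[V_{n-1}(\cdot,\mathbf z'')](u).\tag{9}$$

The updated vector $\mathbf z''$ is stocked and has at most $k-1$ entries above $\omega_0$. The induction hypothesis therefore applies to $V_{n-1}(\cdot,\mathbf z'')$ on all of $[0,1]$. By Lemma 1,
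$$\hat U_n\preceq V_n(\cdot,\mathbf z)\preceq\hat H_n\qquad\text{on }[\theta,1].$$
On $[\omega_0,1]$ this is the claim. On $[\theta,\omega_0]$, the function $U_n$ is constant, $H_n$ has slope $s_n$, and the convex function $\hat H_n$ has slope at most $s_n$. So the claim holds there too. Formulas (8) and (9) agree at $u=\theta$ by symmetry, and the pieces join. □

We record a consequence for an arbitrary first action. Let $|B|\le k$, and let $\mathbf w$ be a belief vector whose entries outside $B$ are at most $\omega_0$. Define

$$\Phi_n(\mathbf w,B)=\sum_{i\in B}\omega_i+\beta\,\mathbb E\,V_{n-1}(\mathbf w'),$$

where $\mathbf w'$ is the state after sensing $B$. This state is tidy. Regard $\Phi_n$ as a function of one entry, with the other $N-1$ entries stocked. Lemmas 1 and 5 give

$$\hat U_n\preceq\Phi_n\preceq\hat H_n\quad\text{on }[0,1],\text{ for a sensed entry;}\tag{10}$$

$$\Phi_n\preceq\beta H_{n-1}\circ\mathcal T\quad\text{on }[0,\omega_0],\text{ for an unsensed entry.}\tag{11}$$

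### C. The Majorant

Let $\mathbf w^B$ be obtained from $\mathbf w$ by replacing $\omega_j$ with $\min\{\omega_j,\omega_0\}$ for every $j\notin B$. If $A$ indexes $k$ largest entries of $\mathbf w$, define

$$M_n(\mathbf w)=V_n(\mathbf w^A)+\sum_{j\notin A}H_n^+(\omega_j).\tag{12}$$

By symmetry, the choice of $A$ does not matter. In effect, each promising channel that cannot be sensed is reset to $\omega_0$, and the user is paid its upper envelope as compensation. On tidy states, $M_n=V_n$.

**Lemma 6.** *If $\mathbf z$ is stocked and $u\ge\omega_0$, then*
$$M_n(u,\mathbf z)\le M_n(\omega_0,\mathbf z)+H_n(u).$$

*Proof.* Let $\theta$ be the larger of $\omega_0$ and the $k$th largest entry of $\mathbf z$. On $[\omega_0,\theta]$, formula (12) is a constant plus $H_n(u)$. On $[\theta,1]$, it is a constant plus $V_n(u,\tilde{\mathbf z})$, where $\tilde{\mathbf z}$ is stocked and has at most $k-1$ entries above $\omega_0$. Apply Lemma 5 on this second interval. □

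The next lemma is the central inequality. Sets with $|B|<k$ are needed only for Theorem 3.

**Lemma 7.** *Let $\eta$ be admissible, and put $\kappa_n=\hat U_n(\omega_0)-\zeta-\eta/\lambda$. For every stocked $\mathbf w$ and every $B$ with $|B|\le k$,*

$$\sum_{i\in B}\omega_i+\beta\,\mathbb E\,M_{n-1}(\mathbf w')+(k-|B|)\,\kappa_n\le M_n(\mathbf w),\tag{13}$$

*where $\mathbf w'$ is the state after sensing $B$.*

*Proof.* **Step 1: remove the unsensed entries above $\omega_0$.** Lower these entries of $\mathbf w'$ to $\omega_0$ one at a time. By Lemma 6, lowering entry $j$ reduces $M_{n-1}$ by at most $H_{n-1}(\mathcal T(\omega_j))$. Since $H_{n-1}$ is convex and vanishes at $\omega_0$,
$$H_{n-1}(\mathcal T(\omega_j))\le\rho H_{n-1}(\omega_j)\le\rho H_n(\omega_j).$$
The resulting state is tidy, so $M_{n-1}=V_{n-1}$ there. The first two terms of (13) are therefore together at most

$$\Psi(B):=\Phi_n(\mathbf w^B,B)+\rho\sum_{j\notin B}H_n^+(\omega_j).$$

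**Step 2: fill the sensed set.** Suppose that $|B|<k$. Choose $j\notin B$ with $\omega_j\ge\omega_0-\eta$, and put $v=\min\{\omega_j,\omega_0\}$. Let $\mathbf z'$ be the update of the other entries of $\mathbf w^B$, and let
$$G(u)=\mathbb E\,[V_{n-1}(u,\mathbf z')-V_{n-1}(\omega_0,\mathbf z')].$$
At most $k-1$ entries of $\mathbf z'$ exceed $\omega_0$. Lemma 5 thus gives $G\ge U_{n-1}-\zeta$ on $[0,1]$ and $G\le0$ on $[0,\omega_0]$.

Sensing entry $j$ at belief $v$ increases $\Phi_n$ by
$$v+\beta\mathcal KG(v)-\beta G(\mathcal T(v))\ge\hat U_n(v)-\zeta\ge\kappa_n .$$
Restoring this entry from $v$ to $\omega_j$ adds at least $U_n(\omega_j)\ge\rho H_n^+(\omega_j)$, by (10) and (A1). Hence
$$\Psi(B\cup\{j\})\ge\Psi(B)+\kappa_n.$$
It remains to prove that $\Psi(B)\le M_n(\mathbf w)$ when $|B|=k$.

**Step 3: exchange one pair.** Let $A$ index $k$ largest entries of $\mathbf w$. Take $i\in B\setminus A$ and $j\in A\setminus B$, and write $y=\omega_i\le x=\omega_j$. Put $\bar x=\min\{x,\omega_0\}$ and $\bar y=\min\{y,\omega_0\}$.

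Let $F(u,v)$ be the value of $\Phi_n$ when one of these two channels is sensed at belief $u$ and the other is unsensed at belief $v\le\omega_0$. All remaining entries and actions are as in $(\mathbf w^B,B)$. Each application of (10) or (11) below holds a stocked vector fixed.

The upper bound in (10) gives

$$F(y,\bar x)\le F(\bar y,\bar x)+H_n^+(y).\tag{14}$$

By (11), (A2) and the lower bound in (10),

$$F(\bar x,\bar x)-F(\bar x,\bar y)\le\hat U_n(\bar x)-\hat U_n(\bar y)\le F(\bar x,\bar x)-F(\bar y,\bar x),$$

so that

$$F(\bar y,\bar x)\le F(\bar x,\bar y).\tag{15}$$

Finally, (A1) and the lower bound in (10) give

$$F(\bar x,\bar y)+\rho H_n^+(x)\le F(\bar x,\bar y)+U_n(x)\le F(x,\bar y).\tag{16}$$

Let $B'=(B\setminus\{i\})\cup\{j\}$. Combining (14)–(16),

$$\Phi_n(\mathbf w^B,B)+\rho H_n^+(x)\le\Phi_n(\mathbf w^{B'},B')+H_n^+(y).$$

**Step 4: sum the exchanges.** Repeat Step 3 until $B$ has become $A$. This gives

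$$\Phi_n(\mathbf w^B,B)+\rho\sum_{j\in A\setminus B}H_n^+(\omega_j)\le\Phi_n(\mathbf w^A,A)+\sum_{i\in B\setminus A}H_n^+(\omega_i).$$

For each $j\notin A\cup B$, add $\rho H_n^+(\omega_j)$ on the left and $H_n^+(\omega_j)$ on the right. The left side becomes $\Psi(B)$. Since $A$ is a myopic choice at $\mathbf w^A$, we have $\Phi_n(\mathbf w^A,A)=V_n(\mathbf w^A)$, and the right side becomes $M_n(\mathbf w)$. □

## VIII. Proofs of the Main Results

### A. Identical Channels

*Proof of Theorems 1 and 2.* Let $V_n^*$ be the optimal value, and suppose that $\eta=d\rho^L$ is admissible. Stocked states are closed under all actions, and $M_0=0$. Induction with Lemma 7, for $|B|=k$, gives

$$V_n^*\le M_n\quad\text{on stocked states}.\tag{17}$$

On states that are also tidy, $M_n=V_n$, so the myopic policy is optimal. This includes the stationary start. Letting $n\to\infty$ covers the infinite discounted horizon.

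For Theorem 2, take $d=\omega_0$ and choose $L$ by Lemma 4.

For Theorem 1, take $d=\rho q\omega_0/\lambda$. If a belief satisfies $\omega_0-d\le u\le\omega_0$, then

$$\omega_0-\Gamma(u)=\rho\Big[(\omega_0-u)+\frac{qu(1-u)}{1-qu}\Big]\le\rho(d+q\omega_0)=d .$$

Since $\Gamma$ is nondecreasing and $p_{11}>\omega_0$, this $d$ has the property required in Section VII. Moreover,

$$D=\frac{\rho q\omega_0(1-\omega_0)}{1-q\omega_0}\ge d\lambda(1-\omega_0)=d(1-p_{11}).$$

By (3), $\eta/D\le\rho^L/(1-p_{11})\le\lambda^3/2$. Lemma 3 shows that $\eta$ is admissible. □

*Proof of Corollary 1.* Formulas (8) and (9) hold for every $\mathbf z$, on $u\le\theta$ and $u\ge\theta$ respectively. Induction therefore gives $0\preceq V_n(\cdot,\mathbf z)\preceq\mathrm{id}/\lambda$ with no assumption on $\mathbf z$. Writing $\mathbf w_0$ for the stationary start,
$$V_n(\mathbf w)\ge V_n(\mathbf w_0)-\frac1\lambda\sum_i(\omega_0-\omega_i)^+ .$$

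By Lemma 1 and the Bellman equation, $V_n^*$ is nondecreasing in each entry. Raise every entry below $\omega_0$ to $\omega_0$. The result is stocked, so (17) and Lemma 6 give
$$V_n^*(\mathbf w)\le V_n(\mathbf w_0)+\frac1\lambda\sum_i(\omega_i-\omega_0)^+ .$$
Subtracting proves the bound. □

### B. The Stationary Index

Let $\beta<1$. The functions $U_n=\sum_{t<n}\beta^t\mathcal P^t\chi$ converge uniformly to a limit $U$. Put $\hat U=\mathrm{id}+\beta\mathcal KU$.

**Lemma 8.** *We have $W_\beta=\hat U(\omega_0)$.*

*Proof.* Let $\nu=\hat U(\omega_0)$. For $u\ge\omega_0$ we have $\hat U(u)-\nu=U(u)\ge\beta U(\mathcal T(u))$. For $u<\omega_0$ we have $\hat U(u)-\nu<0=U(u)=\beta U(\mathcal T(u))$. Thus
$$U=\max\{\beta U\circ\mathcal T,\ \hat U-\nu\},$$
which is the Bellman equation for $Z_\nu$. Hence $Z_\nu=U$ and $Z_\nu(\omega_0)=0$.

If $\nu'<\nu$, then $Z_{\nu'}\ge U$, and so $Z_{\nu'}(\omega_0)\ge\hat U(\omega_0)-\nu'>0$. □

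*Proof of Proposition 1.* Put $s=1+\beta qU(p_{11})$, so that $\hat U(\omega_0)=\omega_0s$. For every $j$,
$$U(\xi_j)=s(\xi_j-\omega_0)^++\beta(1-q\xi_j)U(\xi_{j+1}).$$
For $\xi_j>\omega_0$ this is the equation $U=\hat U-\omega_0s$. Otherwise both sides vanish. Iterating gives
$$U(p_{11})=s\sum_j\beta^jP_j(\xi_j-\omega_0)^+.$$
Solve for $s$ and restore the reward scale $r=q$. □

*Remark.* From the stationary start, the myopic policy senses only beliefs of at least $\omega_0-\eta$ and leaves no belief above $\omega_0$ unsensed. Summing the Bellman relations of Lemma 8 over the channels therefore gives
$$k(W_\beta-\eta/\lambda)\le(1-\beta)V_\infty(\mathbf w_0)\le kW_\beta .$$
The right side is the Lagrangian bound at subsidy $W_\beta$. For ACK/NAK feedback it is not attained, since a long run of NAKs forces the user to sense a belief below $\omega_0$. This comparison gives near-optimality, whereas the majorant (12) gives equality.

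### C. Heterogeneous Channels

*Proof of Theorem 3.* Let $\mathcal C$ be the set of channels of the given type. Scale all rewards, and $\Delta$, so that this type has $r=1$. Apply Section VII to $\mathcal C$ with $d=\omega_0$. Choose $L$ so that $\eta$ is admissible and $\zeta+\eta/\lambda\le\Delta$. This choice does not depend on $\beta$, $k$ or the other channels.

As $n\to\infty$, the functions $V_n$ converge boundedly. So do the $H_n$, by Lemma 2, and hence the $M_n$ converge boundedly to a limit $M$. Put $\nu=W_\beta-\Delta$. By Lemmas 7 and 8, for stocked $\mathbf w_{\mathcal C}$ and every $B\subseteq\mathcal C$ with $|B|\le k$,

$$\sum_{i\in B}\omega_i+\beta\,\mathbb E\,M(\mathbf w_{\mathcal C}')+(k-|B|)\nu\le M(\mathbf w_{\mathcal C}).\tag{18}$$

For $i\notin\mathcal C$, let $a_i\in\{0,1\}$ indicate whether channel $i$ is sensed. Its own Bellman equation gives

$$a_i(r_i\omega_i-\nu)+\beta\,\mathbb E\,Z^{(i)}_\nu(\omega_i')\le Z^{(i)}_\nu(\omega_i).\tag{19}$$

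Any feasible action senses a set $B\subseteq\mathcal C$ and exactly $k-|B|$ other channels. When (18) and (19) are added, the terms in $\nu$ cancel. Thus the bounded function
$$\Theta(\mathbf w)=M(\mathbf w_{\mathcal C})+\sum_{i\notin\mathcal C}Z_\nu^{(i)}(\omega_i)$$
is at least the current reward plus $\beta\,\mathbb E\,\Theta(\mathbf w')$ under every action. It therefore bounds the value of every policy.

At the stationary start each $Z_\nu^{(i)}$ vanishes, by condition 2. There $\Theta$ equals the value of myopic sensing within $\mathcal C$, which proves discounted optimality.

For throughput, let $v_n$ be the undiscounted $n$-slot value of this policy from the stationary start. The slope bound in the proof of Corollary 1 gives $|v_{n+n'}-v_n-v_{n'}|\le|\mathcal C|/\lambda$. Hence $v_n/n$ converges to some $g$, and $(1-\beta)$ times the policy's discounted value tends to $g$ as $\beta\to1$. For any policy, the lower Cesàro limit of the expected rewards is at most their lower Abel limit. By discounted optimality, the latter is at most $g$. □

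*Remark.* Suppose that the channels are indexable, and that the Whittle index of the leading type is continuous and strictly increasing in the belief. For small enough $\eta$, every belief of that type in $[\omega_0-\eta,1]$ has index above $W_\beta-\Delta$. From the stationary start, Whittle's policy then coincides with the policy of Theorem 3 and is exactly optimal.

## IX. Numerical Examples

Table II evaluates (1) and (3) for three channels. The last two occur in the experiments of [1]. All three have $p_{11}-p_{01}>1/2$ and so lie outside the condition of [9].

**TABLE II. Sufficient conditions for optimality from the stationary start**

| $(p_{01},p_{11})$ | Condition (1) | Least $L$ in (3) | Theorem 1, any $\epsilon$ |
|---|---|---|---|
| $(0.2,0.8)$ | $\epsilon<1/16$ | 10 | $N>11k$ |
| $(0.3,0.9)$ | $\epsilon<1/21$ | 12 | $N>13k$ |
| $(0.1,0.9)$ | $\epsilon<1/81$ | 36 | $N>37k$ |

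For a heterogeneous example, let $\epsilon=0.1$ and $\beta\ge0.9$. Take many channels of type $(0.1,0.9)$ and at least $k$ memoryless channels with $p_{01}=p_{11}=0.6$.

Applied to all channels, the myopic policy stays on the memoryless ones and earns $0.54$ per sensed channel, which is also their index. For the bursty type, (4) gives $W_\beta=0.45/(1-0.36\beta)>0.66$. By Theorem 3, once there are enough bursty channels, it is exactly optimal to ignore the memoryless ones, even though each of them is good more often.

## X. Conclusion

For identical, positively correlated channels started in stationarity, a sufficient supply of channels removes the need for an accurate detector. The myopic policy is then exactly optimal in the finite system, and for ACK/NAK feedback the required supply is explicit and independent of the false alarm rate. With heterogeneous channels, the Whittle index at the fixed point identifies the type to use, provided that this type leads strictly, is positively correlated, has a regular sensor and is plentiful.

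We do not claim that (3) is necessary. For smaller $N/k$, our argument does not decide whether the myopic policy is optimal at every $\epsilon$. It also leaves open non-regular sensors, and exact finite-horizon optimality from arbitrary initial beliefs, for which we prove only the bounded loss of Corollary 1.

## References

[1] K. Wang, L. Chen, J. Yu, and M. Win. Opportunistic multichannel access with imperfect observation: A fixed point analysis on indexability and index-based policy. In *Proc. IEEE INFOCOM*, 2018.

[2] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.*, 25A:287–298, 1988.

[3] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queueing network control. *Math. Oper. Res.*, 24(2):293–305, 1999.

[4] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari. Optimality of myopic sensing in multichannel opportunistic access. *IEEE Trans. Inf. Theory*, 55(9):4040–4050, 2009.

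[5] S. H. A. Ahmad and M. Liu. Multi-channel opportunistic access: A case of restless bandits with multiple plays. In *Proc. Allerton Conf.*, 2009.

[6] Q. Zhao and B. Krishnamachari. Structure and optimality of the myopic policy in opportunistic access with noisy observations. arXiv:0802.1379, 2008.

[7] K. Liu, Q. Zhao, and B. Krishnamachari. Dynamic multichannel access with imperfect channel state detection. *IEEE Trans. Signal Process.*, 58(5):2795–2807, 2010.

[8] K. Wang, L. Chen, Q. Liu, and K. Al Agha. On optimality of myopic sensing policy with imperfect sensing in multi-channel opportunistic access. *IEEE Trans. Commun.*, 61(9):3854–3862, 2013.

[9] K. Wang, L. Chen, Q. Liu, and K. Al Agha. On optimality of myopic policy for restless multi-armed bandit problem with non i.i.d. arms and imperfect detection. arXiv:1205.5375, 2012.

[10] K. Wang. Optimality of myopic policy for restless multiarmed bandit with imperfect observation. arXiv:1602.00195, 2016.

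[11] R. Meshram, D. Manjunath, and A. Gopalan. On the Whittle index for restless multi-armed hidden Markov bandits. arXiv:1603.04739, 2016.

[12] K. Liu, R. Weber, and C. Zhang. Low-complexity algorithm for restless bandits with imperfect observations. arXiv:2108.03812, 2021.

[13] R. R. Weber and G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.*, 27(3):637–648, 1990.

[14] N. Gast, B. Gaujal, and C. Yan. Exponential asymptotic optimality of Whittle index policy. *Queueing Systems*, 2023.

[15] D. Bergemann and J. Välimäki. Stationary multi-choice bandit problems. *J. Econ. Dyn. Control*, 25(10):1585–1594, 2001.
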